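# Concentrated HSIC Estimation under Second Moments via Block Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the concentration theorem of Song et al. (2012) for the Hilbert-Schmidt Independence Criterion (HSIC). Second moments replace boundedness of the kernels, and a distribution-dependent bound of Gaussian chaos type replaces the worst-case rate. The usual U-statistic cannot satisfy such a bound, so we reweight blocks of the sample in polynomial time. The estimator depends on the confidence level $\delta$ and needs a sample size $m$ of at least a large constant times $\log(2/\delta)$. Under independence, its bound improves on the best earlier second-moment bounds by a factor of up to $\sqrt{\log(2/\delta)}$. For small $\log(2/\delta)/m$ and $\delta\le1/8$, we prove local optimality up to an absolute constant wherever the asymptotic variance is positive or HSIC vanishes. In the first case the estimator also attains the optimal leading constant as $\delta\to0$.

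**Keywords:** kernel methods, Hilbert-Schmidt independence criterion, concentration, heavy tails, feature selection

## 1. Introduction

Suppose we observe $m$ independent pairs $(x_i,y_i)$ from a distribution $P$ and wish to score the dependence between data and labels. HSIC (Gretton et al., 2005) provides such a score once kernels $k$ and $l$ have been chosen. Song et al. (2012, Theorem 4) support its use in feature selection by a concentration result. For kernels with values in $[0,1]$, their unbiased estimator satisfies

$$|\mathrm{HSIC}_1-\mathrm{HSIC}|\le 8\sqrt{\ell/m},\qquad \ell:=\log(2/\delta),\tag{1}$$

with probability at least $1-\delta$. The dependence on $\ell$ matters here. Comparing all subsets of $t$ out of $d$ features makes $\ell$ as large as $t\log(ed/t)$.

### 1.1 Criteria for a Concentration Bound

Minimax lower bounds for HSIC are known (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026), but a worst case says little about a given data set. Limit theory says more. If the asymptotic variance $\sigma^2$ is positive, the normal limit predicts an error of $\sigma\sqrt{2\ell/m}$. Under independence the limit is a Gaussian chaos (Gretton et al., 2008). It predicts an error of order $(\|\Sigma\|_{\rm HS}\sqrt\ell+\|\Sigma\|\ell)/m$, where $\Sigma$ is the covariance operator defined in Section 2. This suggests two requirements:

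**I:** The bound has the order predicted by these limits, at finite sample size and even for exponentially small $\delta$.

**II:** The bound involves only second moments. It then covers unbounded kernels, and it does not charge for rare large values of bounded ones.

No earlier result that we know of meets both. Specialized to HSIC under independence, the available bounds have the following orders. Section 6 gives the sources.

| Approach | Assumption | Error |
|---|---|---|
| $\mathrm{HSIC}_1$, inequality (1) | bounded kernels | $\sqrt{\ell/m}$ |
| $\mathrm{HSIC}_1$, Bernstein-type inequalities | bounded kernels | $(\Vert\Sigma\Vert_{\rm HS}\sqrt\ell+\Vert\Sigma\Vert\ell)/m$ plus sup-norm terms |
| Median of means | second moments | $\Vert\Sigma\Vert_{\rm HS}\,\ell/m$ |
| Sub-Gaussian mean estimation | second moments | $(\operatorname{tr}\Sigma+\Vert\Sigma\Vert\ell)/m$ |
| This paper | second moments | $(\Vert\Sigma\Vert_{\rm HS}\sqrt\ell+\Vert\Sigma\Vert\ell)/m$ |

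### 1.2 Estimation by Reweighting

We construct an estimator $\mathrm{HSIC}_2$ that meets both requirements whenever $\ell\le10^{-5}m$. It arranges many small unbiased estimates in a matrix, and uses singular vectors to lower the weights of suspicious rows and columns. It also tolerates a prescribed number of corrupted observations. The absolute constants are large, and we have not tried to reduce them.

Section 2 states the target bound and shows that $\mathrm{HSIC}_1$ misses it. Section 3 introduces the estimator. Section 4 proves the main result (Theorem 5), identifies the leading constant, and gives lower bounds. Section 5 treats feature selection, and Section 6 relates the method to earlier work.

## 2. Dependence and Its Fluctuations

We first define the operators that govern the estimation error. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert-Schmidt norm. The letters $c,c'$ denote positive absolute constants whose values may change.

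### 2.1 The Criterion

Let $\phi$ and $\psi$ be measurable feature maps of $k$ and $l$ into separable Hilbert spaces $\mathcal F$ and $\mathcal G$. We assume throughout that

$$\mathbb E\big[(1+k(x,x))(1+l(y,y))\big]<\infty.\tag{2}$$

That is, $\phi(x)$, $\psi(y)$ and $\phi(x)\otimes\psi(y)$ have finite second moments. Write $\bar\phi,\bar\psi$ for the centered feature maps. Then

$$C:=\mathbb E[\bar\phi(x)\otimes\bar\psi(y)],\qquad \mathrm{HSIC}=\langle C,C\rangle.$$

We regard $C$ and its estimates as vectors in $\mathcal F\otimes\mathcal G$, and use the Hilbert norm for them. For an independent copy $(x',y')$, put

$$\xi:=\bar\phi(x)\otimes\bar\psi(y)-C,\qquad \zeta:=\tfrac1{\sqrt2}\big(\bar\phi(x)\otimes\bar\psi(y')+\bar\phi(x')\otimes\bar\psi(y)\big).$$

Let $\Sigma$ and $\Gamma$ be the covariance operators of $\xi$ and $\zeta$. Both have finite trace by (2). Under independence, both equal the tensor product of the covariance operators of $\phi(x)$ and $\psi(y)$. The asymptotic variance of $\sqrt m\,\mathrm{HSIC}_1$ (Song et al., 2012, Theorem 5) is $\sigma^2=4\langle C,\Sigma C\rangle$.

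### 2.2 The Target Bound

We allow an adversary to inspect the sample and replace up to $m_{\rm out}$ observations. The usual setting is $m_{\rm out}=0$. Define

$$\varepsilon:=\frac{\ell+m_{\rm out}}m,\qquad \Omega:=\Sigma+\varepsilon\Gamma,$$

$$r:=\sqrt{\varepsilon\langle C,\Omega C\rangle}+\|\Omega\|_{\rm HS}\sqrt{\varepsilon/m}+\|\Omega\|\,\varepsilon.\tag{3}$$

Our goal is an error of order $r$. The first term corresponds to the normal limit and the other two to the chaos limit. Under independence, $C=0$ and $\Omega=(1+\varepsilon)\Sigma$.

### 2.3 The U-Statistic Misses the Target

Recall that $\mathrm{HSIC}_1$ is the average of $K_{ij}(L_{ij}+L_{qs}-2L_{iq})$ over distinct indices $i,j,q,s$, where $K,L$ are the kernel matrices. A single rare feature suffices to give it polynomial tails on the scale $r$.

**Theorem 1 (Limitation of $\mathrm{HSIC}_1$)** *Let $\delta\le1/36$, $m\ge\max(5,\ell)$ and $m_{\rm out}=0$. There are kernels with values in $\{0,1\}$ and independent $x,y$ such that $r>0$ and*

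$$\Pr\Big(\mathrm{HSIC}_1-\mathrm{HSIC}\ge \frac{r}{24\,\ell\sqrt\delta}\Big)>\delta.$$

**Proof** Let $x$ be Bernoulli with mean $p_0=6\sqrt\delta/m$, and let $y$ be an independent fair sign. Take $k=xx'$ and $l=(1+yy')/2$. Then $\Sigma=\Gamma$ has rank one, with eigenvalue $p_0(1-p_0)/2$. Hence $r\le2p_0\ell/m=12\ell\sqrt\delta/m^2$.

Consider the event that exactly two observations have $x=1$, that their labels agree, and that $N\ge(m-2)/2$ observations have the opposite label. Its probability is at least

$$\tfrac14\tbinom m2p_0^2(1-p_0)^{m-2}\ge\frac{9\delta}{2e}>\delta.$$

On this event

$$\mathrm{HSIC}_1=\frac{4N(N-1)}{m(m-1)(m-2)(m-3)}\ge\frac1{2m^2},$$

whereas $\mathrm{HSIC}=0$. ∎

## 3. Estimating HSIC via Block Reweighting

In view of Theorem 1, we change the estimator. From now on assume $\varepsilon\le10^{-5}$, and set

$$b:=\lceil20000\,m\varepsilon\rceil,\qquad n:=\lfloor m/(2b)\rfloor.$$

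Since $m\varepsilon\ge\log2$, we have $b\le20002\,m\varepsilon\le m/4$. Thus $n\ge2$ and $1/n\le4b/m\le c\varepsilon$.

### 3.1 Block Estimates

Form $b$ row blocks and $b$ column blocks, all disjoint and of size $n$. Let $\hat C_i$ and $\hat C'_j$ be their unbiased sample cross-covariances, and define the $b\times b$ matrix

$$G_{ij}:=\langle\hat C_i,\hat C'_j\rangle=(n-1)^{-2}\operatorname{tr}\big(HK^{(ij)}H(L^{(ij)})^\top\big).$$

Here $K^{(ij)},L^{(ij)}$ are the kernel matrices between the two blocks, and $H=\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^\top$.

**Lemma 2 (Moments of a Block)** *For uncorrupted data, the vectors $U_i:=\hat C_i-C$ and $V_j:=\hat C_j'-C$ are independent and identically distributed. They have mean zero and covariance*

$$S=\frac\Sigma n+\frac\Gamma{n(n-1)}\preceq c\,\varepsilon\,\Omega.$$

**Proof** Expanding the sample cross-covariance of the first block gives

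$$U_1=\frac1n\sum_{i\le n}\xi_i-\frac{\sqrt2}{n(n-1)}\sum_{i<j\le n}\zeta_{ij}.\tag{4}$$

Each $\zeta_{ij}$ has conditional mean zero given either of its two observations. All summands are therefore uncorrelated, which yields $S$. The inequality follows from $1/(n-1)\le2/n\le c\varepsilon$. ∎

### 3.2 The Algorithm

The algorithm maintains row weights $p$ and column weights $q$. Each round records a weighted mean of $G$ and the norm of the weighted residual. We write $\circ$ for the entrywise product.

> **Algorithm 1** Block Reweighting
>
> **Input:** the matrix $G$. **Output:** the estimate $\mathrm{HSIC}_2$.
>
> 1. $p\leftarrow\mathbf 1$, $q\leftarrow\mathbf 1$, $w\leftarrow0$
> 2. **repeat**
> 3. $\quad\theta\leftarrow\sum_{i,j}p_i^2q_j^2G_{ij}\big/(\|p\|^2\|q\|^2)$
> 4. $\quad A\leftarrow\operatorname{diag}(p)(G-\theta\mathbf 1\mathbf 1^\top)\operatorname{diag}(q)$, $\ \Lambda\leftarrow\|A\|$
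> 5. $\quad$record $(\theta,\Lambda)$, and leave the loop if $\Lambda=0$
> 6. $\quad$find unit vectors $u,v$ with $Av=\Lambda u$ and $A^\top u=\Lambda v$
> 7. $\quad\tau\leftarrow$ the largest number with $p-\tau\,u\circ u\ge0$ and $q-\tau\,v\circ v\ge0$
> 8. $\quad p\leftarrow p-\tau\,u\circ u$, $\ q\leftarrow q-\tau\,v\circ v$, $\ w\leftarrow w+\tau$
> 9. **until** $w>b/20$
> 10. **return** the first recorded $\theta$ with $\Lambda\le320\Lambda_{\min}$, where $\Lambda_{\min}$ is the least recorded $\Lambda$

At all times $\sum_i(1-p_i)=\sum_j(1-q_j)=w$. The singular vectors vanish wherever the weights do, so each update sets a further weight to zero. There are thus at most $b/10+1$ rounds. The cost is $O(m^2)$ kernel evaluations and arithmetic operations to form $G$, plus one $b\times b$ singular value decomposition per round.

### 3.3 Reweighting Succeeds When There Is a Core

Call a pair $(I,J)$ of row and column sets a *$(\gamma,\lambda)$-core* if

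$$|I^c|+|J^c|\le\gamma b\quad\text{and}\quad\big\|(G-\mathrm{HSIC}\,\mathbf 1\mathbf 1^\top)_{I\times J}\big\|\le\lambda.$$

Write $p_I$ for $p$ with the entries outside $I$ set to zero, and similarly for other vectors and matrices. The next lemma is deterministic.

**Lemma 3 (Accuracy Given a Core)** *Let $(I,J)$ be a $(\gamma,\lambda)$-core with $\gamma\le1/50$.*

*(a) Whenever Step 5 is executed,*

$$\min(\|p_I\|^2,\|q_J\|^2)\ge b-\gamma b-2w\ge0.88\,b,\qquad|p_I^\top Aq_J|\le\sqrt{2\gamma}\,\Lambda b.$$

*(b) As long as all completed rounds have had $\Lambda>8\lambda$, we have $w\le5\gamma b/2$. Moreover, $\Lambda_{\min}\le8\lambda$.*

*(c) $|\mathrm{HSIC}_2-\mathrm{HSIC}|\le3000\,\lambda/b$.*

**Proof** (a) The first claim follows from $p_i^2\ge1-2(1-p_i)$, its analogue for $q$, and $w\le b/20$. The choice of $\theta$ gives $p^\top Aq=0$. Hence

$$|p_I^\top Aq_J|=|p_{I^c}^\top Aq+p_I^\top Aq_{J^c}|\le\Lambda\sqrt b\,\big(|I^c|^{1/2}+|J^c|^{1/2}\big)\le\sqrt{2\gamma}\,\Lambda b.$$

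(b) Since the weights lie in $[0,1]$,

$$A_{I\times J}=(\mathrm{HSIC}-\theta)\,p_Iq_J^\top+E,\qquad\|E\|\le\lambda.\tag{5}$$

Multiply by $p_I^\top$ on the left and $q_J$ on the right, and apply (a). This gives

$$|\mathrm{HSIC}-\theta|\,\|p_I\|\|q_J\|\le\lambda+\frac{0.2}{0.88}\Lambda\le\lambda+\frac\Lambda4.$$

In a round with $\Lambda>8\lambda$, it follows that $\|A_{I\times J}\|\le2\lambda+\Lambda/4\le\Lambda/2$. Restricting the equations of Step 6 to $I$ and $J$, we obtain

$$\|u_I\|\le\tfrac12\|v_J\|+\|v_{J^c}\|,\qquad\|v_J\|\le\tfrac12\|u_I\|+\|u_{I^c}\|.$$

The triangle inequality in $\mathbb R^2$ now shows that

$$\|u_I\|^2+\|v_J\|^2\le4\big(\|u_{I^c}\|^2+\|v_{J^c}\|^2\big).$$

The four squared norms sum to 2, so $\|u_{I^c}\|^2+\|v_{J^c}\|^2\ge2/5$. Such a round therefore removes weight at least $2\tau/5$ from the rows and columns outside the core. Their total initial weight is at most $\gamma b$, which proves $w\le5\gamma b/2$. As $5\gamma b/2\le b/20$, the loop cannot end before a round with $\Lambda\le8\lambda$ is recorded.

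(c) The selected round has $\Lambda\le2560\lambda$. By (5) and (a), $0.88\,b\,|\mathrm{HSIC}-\theta|\le\Lambda+\lambda\le2561\lambda$. ∎

### 3.4 A Core Exists with High Probability

An entry of $G$ has variance $2\langle C,SC\rangle+\|S\|_{\rm HS}^2$. The point of the next lemma is that $\|S\|_{\rm HS}$ enters with an extra factor $b^{-1/2}$, even though the failure probability is exponentially small in $b$.

**Lemma 4 (Existence of a Core)** *Let*

$$\rho:=2\sqrt{\langle C,SC\rangle}+\|S\|+4\|S\|_{\rm HS}/\sqrt b.$$

*With probability at least $1-\delta$, the matrix $G$ has a $(1/50,\,1600\,b\rho)$-core after any replacement of at most $m_{\rm out}$ observations.*

**Proof** For the uncorrupted sample, put

$$M_{ij}:=G_{ij}-\mathrm{HSIC}=\langle C,U_i\rangle+\langle C,V_j\rangle+W_{ij},\qquad W_{ij}:=\langle U_i,V_j\rangle.$$

Let $\|M\|_{\infty\to1}$ be the maximum of $s^\top Ms'$ over $s,s'\in\{\pm1\}^b$.

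*Step 1: a bound in expectation.* Let $\omega_1,\dots,\omega_b$ be independent fair signs. For any bounded set $\mathcal V\subset\mathcal F\otimes\mathcal G$,

$$\mathbb E\sup_{z\in\mathcal V}\sum_j|\langle z,V_j\rangle|\le b\sup_{z\in\mathcal V}\|S^{1/2}z\|+2\,\mathbb E\sup_{z\in\mathcal V}\Big\langle z,\sum_j\omega_jV_j\Big\rangle.\tag{6}$$

Indeed, each summand has mean at most $\|S^{1/2}z\|$. Symmetrizing the centered sum costs a factor 2, and the contraction principle removes the absolute values (Boucheron et al., 2013, Section 11.3).

Condition on the $U_i$ and apply (6) to $\mathcal V=\{\sum_is_iU_i:s\in\{\pm1\}^b\}$. We get

$$\mathbb E\|W\|_{\infty\to1}\le b\,\mathbb E\max_s\Big\|\sum_is_iS^{1/2}U_i\Big\|+2\sum_i\mathbb E\Big|\Big\langle U_i,\sum_j\omega_jV_j\Big\rangle\Big|.$$

Each inner product on the right has second moment $b\|S\|_{\rm HS}^2$. For the first term, apply (6) to the $U_i$, with $\mathcal V$ the image of the unit ball under $S^{1/2}$:

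$$\mathbb E\max_s\Big\|\sum_is_iS^{1/2}U_i\Big\|=\mathbb E\sup_{\|z\|\le1}\sum_i|\langle S^{1/2}z,U_i\rangle|\le b\|S\|+2\sqrt b\,\|S\|_{\rm HS}.$$

Thus $\mathbb E\|W\|_{\infty\to1}\le b^2\|S\|+4b^{3/2}\|S\|_{\rm HS}$. Each linear part of $M$ contributes at most $b^2\sqrt{\langle C,SC\rangle}$. Altogether, $\mathbb E\|M\|_{\infty\to1}\le b^2\rho$.

*Step 2: passing to the operator norm.* We use Grothendieck's factorization theorem (Pisier, 2012, Section 2), whose real constant is less than 2. For every real matrix $M$, it provides probability vectors $\alpha,\beta$ such that

$$|u^\top Mv|\le2\|M\|_{\infty\to1}\Big(\sum_i\alpha_iu_i^2\Big)^{1/2}\Big(\sum_j\beta_jv_j^2\Big)^{1/2}\quad\text{for all }u,v.$$

Delete the rows with $\alpha_i>400/b$ and the columns with $\beta_j>400/b$. There are at most $b/200$ deletions, and the remaining matrix has norm at most $800\|M\|_{\infty\to1}/b$.

Let $N$ be the least total number of rows and columns whose deletion brings the norm of $M$ down to at most $1600\,b\rho$. By Step 1 and Markov's inequality, $\Pr(N\le b/200)\ge1/2$.

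*Step 3: raising the confidence.* Changing one of the $2b$ independent blocks affects one row or column, and so changes $N$ by at most 1. The bounded differences inequality gives $\Pr(\pm(N-\mathbb EN)\ge a)\le e^{-a^2/b}$ for $a\ge0$ and either sign. The lower tail and Step 2 imply $\mathbb EN\le b/200+\sqrt{b\log2}$. By the upper tail, with probability at least $1-\delta$,

$$N\le\frac b{200}+\sqrt{b\log2}+\sqrt{b\log(1/\delta)}\le\frac b{200}+\sqrt{2b\ell}\le\frac{3b}{200}.$$

Finally, delete the rows and columns of the corrupted blocks. There are at most $m_{\rm out}\le b/200$ of them, and what remains is the required core. ∎

## 4. Properties of the Estimator

### 4.1 Second Moments Suffice for Concentration

We can now establish requirements I and II together.

**Theorem 5 ($\mathrm{HSIC}_2$ Is Concentrated)** *Assume (2), let $\delta\in(0,1)$, and suppose that $\varepsilon=(\log(2/\delta)+m_{\rm out})/m\le10^{-5}$. With probability at least $1-\delta$, after any replacement of at most $m_{\rm out}$ observations,*

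$$|\mathrm{HSIC}_2-\mathrm{HSIC}|\le c\Big(\sqrt{\varepsilon\langle C,\Omega C\rangle}+\|\Omega\|_{\rm HS}\sqrt{\varepsilon/m}+\|\Omega\|\,\varepsilon\Big),$$

*where $\Omega=\Sigma+\varepsilon\Gamma$ and $c$ is an absolute constant. The estimator uses only the kernel matrices, $\delta$ and $m_{\rm out}$.*

**Proof** Lemmas 3(c) and 4 bound the error by $c\rho$. Both norms in $\rho$ are monotone on positive operators. Hence $S\preceq c\varepsilon\Omega$ and $b\ge m\varepsilon$ give $\rho\le c'r$. ∎

If the kernels are bounded by 1, then $\mathrm{HSIC}\le1$, $\operatorname{tr}\Sigma\le4$ and $\operatorname{tr}\Gamma\le2$. In that case $r\le c(\sqrt{\varepsilon\,\mathrm{HSIC}}+\varepsilon)\le c'\sqrt\varepsilon$, so the rate in (1) is recovered as a special case.

### 4.2 The Leading Constant

The large constant in Theorem 5 disappears to first order when $\sigma>0$. This is the reason why Step 10 selects the first acceptable round.

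**Theorem 6 (Gaussian Leading Constant)** *Assume (2), $\sigma>0$ and $m_{\rm out}=0$. For every $\eta>0$ there is $\varepsilon_0>0$, depending on $\eta$, $P$ and the kernels, with the following property. Whenever $\log(2/\delta)\le\varepsilon_0m$, with probability at least $1-\delta$,*

$$|\mathrm{HSIC}_2-\mathrm{HSIC}|\le(\sqrt2+\eta)\,\sigma\sqrt{\log(2/\delta)/m}.$$

**Proof** Fix $\gamma\in(0,1/100]$ and put $s^2=\langle C,SC\rangle$. As $\varepsilon\to0$, we have

$$n\to\infty,\qquad 2bn/m\to1,\qquad ns^2\to\sigma^2/4,\qquad\mathbb E\|U_i\|^2=\operatorname{tr}S=o(s).$$

By (4) and the central limit theorem, $\langle C,U_i\rangle/s$ is asymptotically standard normal. Couple each block separately with a standard normal variable, $g_i$ for rows and $g'_j$ for columns, so that the difference tends to zero in probability. These $2b$ normal variables are independent.

Call row $i$ regular if $|\langle C,U_i\rangle-sg_i|\le\gamma s$ and $\|U_i\|^2\le\gamma s$, and define regular columns likewise. A block is irregular with probability $\pi_n\to0$. Consider the following events.

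- At most $\gamma b$ blocks are irregular. This fails with probability at most $4^b\pi_n^{\gamma b}\le e^{-b}$ once $\varepsilon$ is small.
- Both $\|g\|$ and $\|g'\|$ are at most $2\sqrt b$. By Gaussian concentration, this fails with probability at most $2e^{-b/2}$.
- At least $b/4$ of the $g_i$ exceed $1/2$, and at least $b/4$ are below $-1/2$. Since $\Pr(g_i>1/2)>0.3$, Hoeffding's inequality bounds the failure probability by $2e^{-b/200}$.

All three hold except with probability at most $5e^{-b/200}\le5(\delta/2)^{100}\le\delta/2$. Suppose they do, and let $I,J$ be the regular rows and columns. Then

$$|G_{ij}-\mathrm{HSIC}-s(g_i+g'_j)|\le3\gamma s\quad\text{on }I\times J.\tag{7}$$

In particular, $(I,J)$ is a $(\gamma,\lambda)$-core with $\lambda=5sb$.

We next bound $\Lambda$ from below in an arbitrary round. By (7), for $i\in I$,

$$(Aq_J)_i=s\,p_i\|q_J\|^2(g_i-a+e_i),\qquad|e_i|\le3\gamma,$$

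where $a$ does not depend on $i$. At least $b/4$ indices satisfy $|g_i-a|\ge1/2$. By Lemma 3(a), the squares of the corresponding entries of $p_I$ sum to at least $0.13\,b$. Therefore

$$\Lambda\ge\|Aq_J\|/\|q_J\|\ge0.47\sqrt{0.88\cdot0.13}\;sb\ge sb/8.$$

It follows that $320\Lambda_{\min}\ge8\lambda$, so every round before the selected one has $\Lambda>8\lambda$. By Lemma 3(b), the selected round has $w\le5\gamma b/2$ and $\Lambda\le2560\lambda$.

In that round, define probability vectors $\alpha=p_I\circ p_I/\|p_I\|^2$ and $\beta=q_J\circ q_J/\|q_J\|^2$. Lemma 3(a) gives

$$|\alpha^\top G\beta-\mathrm{HSIC}_2|=\frac{|p_I^\top Aq_J|}{\|p_I\|^2\|q_J\|^2}\le c\sqrt\gamma\,s.$$

It also gives $\alpha_i\le1/((1-6\gamma)b)$. Hence $\|\alpha-\mathbf 1/b\|^2=\|\alpha\|^2-1/b\le7\gamma/b$, and the same holds for $\beta$. Writing $\bar g,\bar g'$ for the averages of $g,g'$, we conclude from (7) and Cauchy-Schwarz that

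$$|\mathrm{HSIC}_2-\mathrm{HSIC}|\le s|\bar g+\bar g'|+c\sqrt\gamma\,s.$$

The variable $\bar g+\bar g'$ is centered normal with variance $2/b$. Its absolute value exceeds $2\sqrt{\ell/b}$ with probability at most $e^{-\ell}=\delta/2$. Finally, $2s\sqrt{\ell/b}=(\sqrt2+o(1))\sigma\sqrt\varepsilon$, and $s\le c\sigma\sqrt\varepsilon$ for small $\varepsilon$. Choosing first $\gamma$ and then $\varepsilon_0$ small completes the proof. ∎

### 4.3 The Bounds Are Locally Optimal

We now show that no estimator improves on these bounds, even within a small neighborhood of a known distribution. A subscript $Q$ indicates that a quantity is computed under $Q$.

**Theorem 7 (Local Optimality)** *Assume (2) and $m_{\rm out}=0$. Suppose that either $\sigma>0$, or $\mathrm{HSIC}=0$ and $\Sigma\ne0$. For every $\eta\in(0,1)$ there is $\varepsilon_0>0$, depending on $\eta$, $P$ and the kernels, such that the following holds for $\delta\le1/8$, $\varepsilon\le\varepsilon_0$ and every estimator $\hat\theta$.*

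*(a) Some $Q$ with $|dQ/dP-1|\le\eta$ satisfies $\Pr_Q(|\hat\theta-\mathrm{HSIC}_Q|\ge c\,r_Q)>\delta$, where $c>0$ is absolute.*

*(b) If $\sigma>0$ and $\delta$ is below a threshold depending only on $\eta$, the same holds with $(\sqrt2-\eta)\sigma\sqrt\varepsilon$ in place of $c\,r_Q$.*

**Proof** For centered $f\in L^2(P)$, let $\mathcal Df=\mathbb E[f\xi]$, so that $\mathcal D\mathcal D^*=\Sigma$. For $Q=(1+f)P$,

$$C_Q=C+\mathcal Df-\mathbb E[f\bar\phi]\otimes\mathbb E[f\bar\psi]=C+\mathcal Df+O(\|f\|_2^2).\tag{8}$$

As $\|f\|_\infty\to0$, the vectors $\xi_Q,\zeta_Q$ converge to $\xi,\zeta$ in mean square. Hence $\Sigma_Q\to\Sigma$ and $\Gamma_Q\to\Gamma$ in trace norm.

Put $\ell_0=\log(1/(4\delta))\in[\ell/4,\ell]$. Suppose that a mixture of laws $Q^m$ has a likelihood ratio with respect to $P^m$ whose second moment is at most $e^{\ell_0}$. Suppose also that every component has $\mathrm{HSIC}_Q\ge\mathrm{HSIC}+2\Delta$. Then, under $P$ or under some component, $\hat\theta$ errs by at least $\Delta$ with probability greater than $\delta$. Indeed, if $\hat\theta\ge\mathrm{HSIC}+\Delta$ has probability at most $\delta$ under $P$, then by Cauchy-Schwarz it has probability at most $1/2$ under the mixture.

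*Part (a) for $\sigma>0$.* Since $2\|\mathcal D^*C\|_2=\sigma$, there is a bounded centered $e$ with $\|e\|_2=1$ for which $\sigma':=2\langle C,\mathcal De\rangle$ is as close to $\sigma$ as we like. For $f=ae$, equation (8) gives

$$\mathrm{HSIC}_Q=\mathrm{HSIC}+a\sigma'+O(a^2).\tag{9}$$

Take $a=\sqrt{\ell_0/m}$. The second moment of the likelihood ratio is $(1+a^2)^m\le e^{\ell_0}$. Both $r_P$ and $r_Q$ equal $(\tfrac12+o(1))\sigma\sqrt\varepsilon$, so the claim follows.

*Part (a) for $C=0$.* Approximate the leading eigenfunctions of $\mathcal D^*\mathcal D$ by bounded centered functions, and diagonalize the form $\|\mathcal Df\|^2$ on their span. This yields finitely many bounded, centered, orthonormal functions $e_j$ with orthogonal images $\mathcal De_j$. We can arrange that the numbers $\nu_j=\|\mathcal De_j\|^2$ are positive and satisfy

$$\tfrac12\|\Sigma\|\le\nu_1\le\|\Sigma\|,\qquad\tfrac12\|\Sigma\|_{\rm HS}\le\|\nu\|\le\|\Sigma\|_{\rm HS}.$$

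Mix over $f=\sum_j\omega_ja_je_j$ with independent fair signs $\omega_j$. If $\omega'$ is an independent copy of $\omega$, the second moment of the likelihood ratio is

$$\mathbb E\Big(1+\sum_j\omega_j\omega'_ja_j^2\Big)^m\le\prod_j\cosh(ma_j^2).$$

As $\cosh z\le\exp(\min(z,z^2/2))$ for $z\ge0$, this is at most $e^{\ell_0}$ for each of two choices:

- $a_j^2=\sqrt{2\ell_0}\,\nu_j/(m\|\nu\|)$, which gives $\|\mathcal Df\|^2=\sqrt{2\ell_0}\,\|\nu\|/m$;
- $a_1^2=\ell_0/m$ and all other $a_j=0$, which gives $\|\mathcal Df\|^2=\nu_1\ell_0/m$.

In both cases $\|f\|_\infty\to0$ as $\varepsilon\to0$. Since $\|\mathcal Df\|^2\ge\|f\|_2^2\min_j\nu_j$, equation (8) yields $\mathrm{HSIC}_Q=(1+o(1))\|\mathcal Df\|^2$. For the choice with the larger value, this is within absolute constant factors of

$$R:=\|\Sigma\|_{\rm HS}\sqrt{\varepsilon/m}+\|\Sigma\|\varepsilon.$$

Moreover, $r_Q\le(\varepsilon\|\Omega_Q\|\,\mathrm{HSIC}_Q)^{1/2}+(1+o(1))R\le c'R$ for $P$ and for every component. This proves (a).

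*Part (b).* Use (9) with $a^2=2(1-\eta/2)\varepsilon$. Under $P$, one of the events $\hat\theta\le\mathrm{HSIC}$ and $\hat\theta\ge\mathrm{HSIC}$ has probability at least $1/2$. Take $a>0$ in the first case and $a<0$ in the second. On that event $|\hat\theta-\mathrm{HSIC}_Q|\ge(\sqrt2-\eta)\sigma\sqrt\varepsilon$, provided $\sigma'$ is close to $\sigma$ and $\varepsilon$ is small.

Under $P$, the log-likelihood ratio has mean $-(1+o(1))ma^2/2$ and variance $(1+o(1))ma^2$. By Chebyshev's inequality, it exceeds $-(1-\eta/4)\ell-3\sqrt\ell$ with probability at least $3/4$. The event above therefore has probability at least

$$\tfrac14\exp\big(-(1-\eta/4)\ell-3\sqrt\ell\big)$$

under $Q$. For large $\ell$ this exceeds $2e^{-\ell}=\delta$. ∎

The only case with $\mathrm{HSIC}=0$ left out is $\Sigma=0$, where $\bar\phi(x)\otimes\bar\psi(y)$ vanishes almost surely. Our optimality claims, including the one in the abstract, exclude this degenerate case.

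## 5. Feature Selection via $\mathrm{HSIC}_2$

A feature selector compares many scores, so it needs them to be accurate simultaneously.

**Corollary 8 (Simultaneous Concentration)** *For each subset $\mathcal T$ of at most $t$ out of $d$ features, fix in advance a kernel satisfying (2). Compute $\mathrm{HSIC}_2(\mathcal T)$ with*

$$\varepsilon=\big(t\log(ed/t)+\log(2/\delta)+m_{\rm out}\big)/m,$$

*and assume $\varepsilon\le10^{-5}$. With probability at least $1-\delta$, every $\mathcal T$ satisfies*

$$|\mathrm{HSIC}_2(\mathcal T)-\mathrm{HSIC}(\mathcal T)|\le c\,r_{\mathcal T}\le\tfrac12\mathrm{HSIC}(\mathcal T)+c'\big(\|\Omega_{\mathcal T}\|_{\rm HS}\sqrt{\varepsilon/m}+\|\Omega_{\mathcal T}\|\varepsilon\big).$$

**Proof** Apply Theorem 5 with a union bound over at most $(ed/t)^t$ subsets. For the second inequality, use $\langle C,\Omega C\rangle\le\|\Omega\|\,\mathrm{HSIC}$ and the arithmetic-geometric mean inequality. ∎

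For example, take $t$ independent fair binary features and an independent balanced binary label, with kernels that test for equality. Then $\Sigma$ has $2^t-1$ nonzero eigenvalues, all equal to $2^{-t-1}$. For $m_{\rm out}=0$, fixed $\delta$ and $\log d\le2^t/t$, this irrelevant subset receives a score of order at most $2^{-t/2}\sqrt{t\log(ed/t)}/m$. Inequality (1) with the same union bound guarantees only $\sqrt{t\log(ed/t)/m}$.

## 6. Connections to Other Approaches

We take $m_{\rm out}=0$ in the comparisons below.

### 6.1 Inequalities for U-Statistics

The exponential inequalities of Giné et al. (2000) and Adamczak (2006) contain Gaussian chaos terms together with terms involving suprema of the kernel. Theorem 1 shows that some additional term is unavoidable for $\mathrm{HSIC}_1$. For the squared norm of a mean, Blanchard and Fermanian (2023) prove bounds of chaos type for Gaussian data, and bounds with extra terms for bounded data. Gogolashvili (2026) identifies the Hilbert-Schmidt norm as the scale of the minimax risk for kernel Stein discrepancies.

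### 6.2 Median of Means

Joly and Lugosi (2016) estimate U-statistics under moment conditions by taking medians over blocks. This is the closest earlier estimation method. In our notation, the median of the $G_{ii}$ has the error bound $c(\sqrt{\varepsilon\langle C,\Omega C\rangle}+\varepsilon\|\Omega\|_{\rm HS})$. The bound (3) is never of larger order, and it saves a factor $\sqrt\ell$ in the Hilbert-Schmidt term.

### 6.3 Sub-Gaussian Mean Estimation

One may instead estimate $C$ by the methods of Lugosi and Mendelson (2019) or Lerasle et al. (2019), and then square its norm. Under independence this gives the order $(\operatorname{tr}\Sigma+\|\Sigma\|\ell)/m$. Since $\|\Sigma\|_{\rm HS}^2\le\|\Sigma\|\operatorname{tr}\Sigma$, our bound is again never of larger order.

Suppose in addition that $\Sigma$ has $D$ equal nonzero eigenvalues. In units of $\|\Sigma\|/m$, median of means gives $\ell\sqrt D$, mean estimation gives $D+\ell$, and Theorem 5 gives $\sqrt{D\ell}+\ell$. For $D\ge\ell^2$, the gain over the better of the first two is of order $\sqrt\ell$.

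The constant $\sqrt2$ in Theorem 6 is familiar from the estimation of scalar means (Catoni, 2012; Lee and Valiant, 2021). Already in that problem, estimators must in general depend on $\delta$ (Devroye et al., 2016).

### 6.4 Filtering and Robust Testing

Spectral filtering goes back to Diakonikolas et al. (2016), and Diakonikolas et al. (2020) apply it to block means. The closest algorithm to ours is that of Canonne et al. (2023), who filter a Gram matrix to test the mean of a corrupted Gaussian sample with identity covariance. Here the covariance is unknown and only second moments are available.

Several other ingredients also have precedents. Shekhar et al. (2023) use inner products of cross-covariances from disjoint samples. Lugosi and Mendelson (2019) and Hopkins (2020) combine bounds in expectation with bounded differences over blocks. Tropp (2009) and Le et al. (2017) extract submatrices of small norm by Grothendieck-type factorization. The mixture in Theorem 7 follows Ingster's random sign method, as used for unequal variances by Laurent et al. (2012).

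## 7. Conclusion

Under second moments alone, HSIC can be estimated with the deviations suggested by its Gaussian limits, for all $\delta$ with $\log(2/\delta)\le10^{-5}m$. The price is that the estimator depends on $\delta$ and need not be unbiased. Two questions remain open. One is to reduce the absolute constants to a practical size. The other is to find the optimal bound in the degenerate cases not covered by Theorem 7, namely $\sigma=0$ with $\mathrm{HSIC}>0$, and $\Sigma=0$.
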